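# Feasibility thresholds and spectral relaxation bounds for bi-quadratic optimization with ellipsoid constraints

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study bi-quadratic optimization over the unit spheres of $\Re^n$ and $\Re^m$ with $p$ and $q$ additional centred ellipsoid constraints. Its bi-linear semidefinite programming (SDP) relaxation is feasible when the constraint matrices have traces below the dimension. We ask how small the traces must be to make the problem itself feasible. For $n\geq2$ and $p\geq3$, the threshold $R(n,p)$ satisfies $n/R(n,p)-1\asymp\min\{n,\ln(1+p/n)\}$. In particular, trace $n-p$ suffices, and a feasible point can then be computed deterministically.

The underlying rounding procedure also applies to the maximization of a nonnegative bi-quadratic form over centred ellipsoids. Up to absolute constants, it determines the worst relaxation ratio under any majorization bounds on the spectra of two marginal matrices. Finally, under the trace condition and given a strictly feasible point, we approximate the spherical problem in randomized polynomial time.

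KEY WORDS: bi-quadratic optimization; semidefinite programming relaxation; feasibility; majorization; approximation solution

## 1. INTRODUCTION

This paper concerns the problem

$$
\begin{aligned}
\min_{x\in\Re^n,\,y\in\Re^m}\quad & Q(x,y):=(\mathscr Axx^\top)\cdot(yy^\top)\\
\text{s.t.}\quad & \|x\|=1,\quad x^\top M^kx\leq1,\quad k\in\mathscr P:=\{1,\dots,p\},\\
& \|y\|=1,\quad y^\top N^ly\leq1,\quad l\in\mathscr Q:=\{1,\dots,q\},
\end{aligned}\tag{1}
$$

where $\mathscr A$ is a partially symmetric fourth-order tensor, $p,q\geq1$, and all $M^k$ and $N^l$ are positive semidefinite. Its bi-linear SDP relaxation is

$$
\begin{aligned}
\min_{X\succeq0,\,Y\succeq0}\quad & \phi(X,Y):=(\mathscr AX)\cdot Y\\
\text{s.t.}\quad & \mathrm{Tr}\,X=1,\quad M^k\cdot X\leq1,\quad k\in\mathscr P,\\
& \mathrm{Tr}\,Y=1,\quad N^l\cdot Y\leq1,\quad l\in\mathscr Q.
\end{aligned}\tag{2}
$$

Ling, Zhang and Qi [1, Section 5] introduced (1) and solved (2) approximately under the following condition, which makes $(I_n/n,I_m/m)$ strictly feasible for (2).

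*Assumption 1*
$\mathrm{Tr}\,M^k<n$ for all $k\in\mathscr P$, and $\mathrm{Tr}\,N^l<m$ for all $l\in\mathscr Q$.

In [1], the feasibility of (1) is a standing hypothesis, and the algorithm returns matrices, not vectors. This raises the question of which bound on the traces guarantees that (1) has a feasible point. Let $R(n,p)$ be the largest number such that any $p$ positive semidefinite $n\times n$ matrices of trace at most $R(n,p)$ admit a unit vector $x$ with all $x^\top M^kx\leq1$. We prove that, for $n\geq2$ and $p\geq3$,

$$
\frac{n}{R(n,p)}-1\;\asymp\;\min\Big\{n,\ \ln\Big(1+\frac pn\Big)\Big\}.\tag{3}
$$

Thus $n-R(n,p)$ is of order $p$ for $3\leq p\leq n$. We also find the leading term $n/(2\ln(p/n))$ of $R(n,p)$ when $p/n\to\infty$ and $\ln(p/n)=o(n)$.

For matrices of arbitrary rank, the rounding of Nemirovski, Roos and Terlaky [2] gives $R(n,p)\geq cn/\ln(2p)$. For matrices of rank one, the lower bound of order $n/\ln(2+p/n)$ is classical [3–5], and the theorem of Ball and Prodromou [6] gives $n^2/p$ for $p\geq n$. In that case there is no obstruction when $p<n$, since the matrices have a common null vector. Barvinok and Rudelson [7] solve the equations $x^\top M^kx=\mathrm{Tr}\,M^k$ under a spectral condition which forces the span of the matrices to have dimension $O(\sqrt n)$. Our lower bounds need no condition on the ranks or on the span.

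The same method sharpens the relaxation bounds for

$$
\max\{Q(x,y)\mid x^\top M^kx\leq1\ (k\in\mathscr P),\ \ y^\top N^ly\leq1\ (l\in\mathscr Q)\}.\tag{4}
$$

Problems of this type are studied in [1, 8–10]. The bi-linear relaxation of (4) is

$$
\max\{\phi(X,Y)\mid X,Y\succeq0,\ M^k\cdot X\leq1\ (k\in\mathscr P),\ \ N^l\cdot Y\leq1\ (l\in\mathscr Q)\}.\tag{5}
$$

The rounding in [1] has ratio $1/(pq)$, and two applications of [2] give the order $1/(\ln(2p)\ln(2q))$. The latter is best possible in terms of $p$ and $q$ alone.

For nonnegative $Q$, we replace this bound by a quantity $\Gamma$ computed from the spectra of two marginal matrices of the relaxed solution. It is never of smaller order, and it is sharp up to constants for every pair of majorization bounds on these spectra. For example, if the marginal matrices have effective ranks (trace divided by largest eigenvalue) at least $r$ and $s$, then we obtain the ratio

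$$
\max\Big\{1-\frac pr-\frac qs,\ \ \frac{c}{\ln(e+p/r)\,\ln(e+q/s)}\Big\}.
$$

The relaxation is therefore nearly exact when these effective ranks are large, as it is when the solution has rank one.

Our rounding is a random walk that moves orthogonally to the gradients of the constraints that have become large. This idea comes from algorithmic discrepancy theory [11, 12]. Choosing successive vectors that are orthogonal with respect to several forms is an old device for systems of forms, see [13]. Our additive bound is analogous to the Shapley–Folkman estimate of the duality gap [14], but it does not require separability.

Section 2 shows that Assumption 1 does not make (1) feasible. Section 3 presents the rounding procedure and the spectral bounds for (4). Section 4 proves (3). Section 5 gives an approximation algorithm for (1).

We write $X\cdot Y=\mathrm{Tr}(X^\top Y)$ and $t_+=\max\{t,0\}$. The matrix $Y\mathscr A$ is defined by $(Y\mathscr A)\cdot X=\phi(X,Y)$. The vector $x_G$ consists of the coordinates of $x$ in $G$, and $\|x\|_k=(x^\top M^kx)^{1/2}$. The letters $c,C$ denote positive absolute constants, and $f\asymp g$ means $cg\leq f\leq Cg$. Running times refer to the real-number model, with the usual convention that eigenvalue problems and SDPs are solvable in polynomial time.

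## 2. MOTIVATION: A FEASIBLE RELAXATION OF AN INFEASIBLE PROBLEM

Let $d\geq2$ and write $x=(\xi,x')\in\Re^2\times\Re^{d-2}$. Take unit vectors $a^1,a^2,a^3\in\Re^2$ at mutual angles $2\pi/3$, and define $H^k\succeq0$ by

$$
x^\top H^kx=\frac{4((a^k)^\top\xi)^2+3\|x'\|^2}{3d-2},\qquad k=1,2,3.
$$

Then $\mathrm{Tr}\,H^k=1$. Every direction in the plane is within an angle $\pi/6$ of one of the vectors $\pm a^k$, so $\max_k((a^k)^\top\xi)^2\geq\frac34\|\xi\|^2$. Hence

$$
\max_{k}\,x^\top H^kx\geq\frac{\|x\|^2}{d-2/3}.\tag{6}
$$

For $d=n$, the matrices $M^k=(n-1/3)H^k$ satisfy Assumption 1, but by (6) every unit vector violates one of the three constraints. So in every dimension $n\geq2$, problem (2) can be strictly feasible while (1) is infeasible.

## 3. SDP RELAXATION WITH ELLIPSOID CONSTRAINTS

We begin with an inequality that underlies the martingale bounds of Pinelis [15].

*Lemma 3.1*
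For vectors $a,b$ in a Euclidean space,
$$\tfrac12\big(\cosh\|a+b\|+\cosh\|a-b\|\big)\leq e^{\|b\|^2/2}\cosh\|a\|.$$

*Proof*
The function $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$. For fixed $\|a\|$ and $\|b\|$, the left side is therefore largest when $|a^\top b|=\|a\|\|b\|$. It then equals $\cosh\|a\|\cosh\|b\|$, and $\cosh\|b\|\leq e^{\|b\|^2/2}$. □

The following procedure takes matrices $M^k\succeq0$ with $\mathrm{Tr}\,M^k\leq1$, an integer $T\geq1$ and a number $\rho\geq0$. An index $k$ is called *blocked* at $x$ if $\|x\|_k\geq\rho$.

*Rounding procedure*
Start at $x=0$ and perform $T$ sweeps. In each sweep, repeat the following step as long as it is possible.

1. Choose, by a fixed rule, a unit vector $w$ orthogonal to all vectors chosen earlier in this sweep and to $M^kx$ for every currently blocked $k$.
2. Replace $x$ by $x+w$ or $x-w$, according to a new fair coin.

Each sweep has at most $n$ steps. Let $P_t$ be the orthogonal projector onto the span of the vectors chosen in sweep $t$. Let $\nu_t$ be the number of blocked indices at the end of that sweep, and put $D=\rho^2+2\rho+T$.

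*Lemma 3.2*
The output $x$ has the following properties.

(a) $\|x\|_k^2\leq D$ for all $k\in\mathscr P$.

(b) $\mathrm{rank}(I_n-P_t)\leq\nu_t\leq p$, and $E[xx^\top]=\sum_{t=1}^TE[P_t]$.

(c) $E[\nu_t]\leq2p\,e^{-\rho^2/(2t)}$.

If $T=1$, the signs can be chosen deterministically in polynomial time so that (a) holds, $\|x\|^2\geq n-\nu_1$, and $\nu_1\leq\min\{p,\,2pe^{-\rho^2/2}\}$.

*Proof*
The vectors of one sweep are orthonormal. Their values $\|w\|_k^2$ therefore add up to $M^k\cdot P_t\leq1$.

A step taken while $k$ is blocked increases $\|x\|_k^2$ by exactly $\|w\|_k^2$, so $k$ stays blocked. The last step taken while $k$ is not blocked, if there is one, ends with $\|x\|_k^2\leq\rho^2+2\rho+\|w\|_k^2$. Adding the later increments proves (a).

When sweep $t$ stops, the range of $I_n-P_t$ contains no nonzero vector orthogonal to $\nu_t$ given vectors. Its dimension is thus at most $\nu_t$. Pad each sweep with zero steps to length $n$. Every $w$ is determined by the earlier signs, so the cross terms in $E[xx^\top]$ vanish. This proves (b).

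For (c), fix $t$ and put $\beta=\rho/t$. Let $\sigma_k$ be the sum of $\|w\|_k^2$ over the steps taken so far, and set

$$
Z_k=e^{-\beta^2\sigma_k/2}\cosh(\beta\|x\|_k).
$$

Apply Lemma 3.1 to $\beta(M^k)^{1/2}x$ and $\beta(M^k)^{1/2}w$. It shows that $Z_k$ is a supermartingale with initial value $1$. At the end of sweep $t$ we have $\sigma_k\leq t$, so every blocked $k$ satisfies

$$
Z_k\geq\tfrac12e^{\beta\rho-\beta^2t/2}=\tfrac12e^{\rho^2/(2t)}.
$$

Summing over $k$ and taking expectations gives (c).

For $T=1$, choose at each step a sign that does not increase $\sum_kZ_k$. Then $\sum_kZ_k\leq p$ at the end, which bounds $\nu_1$. Also $\|x\|^2=\mathrm{rank}\,P_1\geq n-\nu_1$. □

In the rest of this section we assume that $Q(x,y)\geq0$ for all $x$ and $y$. Equivalently, $\phi(X,Y)\geq0$ for all $X,Y\succeq0$. Let $(\bar X,\bar Y)$ be feasible for (5), with $\bar\phi=\phi(\bar X,\bar Y)>0$. Its *marginal matrices* are

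$$
A=\bar X^{1/2}(\bar Y\mathscr A)\bar X^{1/2},\qquad B=\bar Y^{1/2}(\mathscr A\bar X)\bar Y^{1/2}.
$$

Both are positive semidefinite and have trace $\bar\phi$.

Let $\lambda$ and $\mu$ be nonincreasing, nonnegative, finitely supported sequences with sum $1$. Put $L_r=\sum_{i\leq r}\lambda_i$ and $L'_s=\sum_{j\leq s}\mu_j$. We say that $(\lambda,\mu)$ *majorizes* $(\bar X,\bar Y)$ if, for every $r$ and $s$, the $r$ largest eigenvalues of $A$ sum to at most $\bar\phi L_r$ and the $s$ largest eigenvalues of $B$ sum to at most $\bar\phi L'_s$. The spectra of $A/\bar\phi$ and $B/\bar\phi$ are one such pair.

Let $\pi_{ij}$ be the length of $[L_{i-1},L_i]\cap[1-L'_j,1-L'_{j-1}]$. This is the coupling of $\lambda$ and $\mu$ that matches small indices of one with large indices of the other. It has row sums $\lambda_i$ and column sums $\mu_j$, and

$$
\sum_{i>r,\;j>s}\pi_{ij}=(1-L_r-L'_s)_+.\tag{7}
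$$

Define

$$
\ell_p(i)=\ln\Big(e+\frac pi\Big),\qquad\Gamma(\lambda,\mu)=\sum_{i,j}\frac{\pi_{ij}}{\ell_p(i)\,\ell_q(j)}.
$$

Clearly $\Gamma\geq1/(\ell_p(1)\ell_q(1))$. The next two theorems are the main results of this section.

*Theorem 3.1*
Suppose that $Q\geq0$ and that $(\lambda,\mu)$ majorizes a feasible pair $(\bar X,\bar Y)$ of (5) with $\bar\phi>0$. For each of the following values of $\theta$, one can generate in polynomial time a random pair $(x,y)$ that is always feasible for (4) and satisfies $E[Q(x,y)]\geq\theta\bar\phi$.

(a) $\theta=1-L_p-L'_q$.

(b) For any integers $1\leq r\leq p$ and $1\leq s\leq q$,
$$
\theta=\frac{1-L_r-L'_s}{\big(1+\sqrt{2\ln(2p/r)}\big)^2\big(1+\sqrt{2\ln(2q/s)}\big)^2}.
$$

(c) $\theta=2^{-12}\,\Gamma(\lambda,\mu)$.

*Proof*
The matrices $\bar X^{1/2}M^k\bar X^{1/2}$ have trace at most $1$. Run the rounding procedure on them, with output $\tilde x$, and put $x=\bar X^{1/2}\tilde x/\sqrt D$. Construct $y$ independently in the same way, and mark the corresponding quantities with primes. By Lemma 3.2(a), the pair $(x,y)$ is feasible.

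Put $\psi(U,V)=\phi(\bar X^{1/2}U\bar X^{1/2},\bar Y^{1/2}V\bar Y^{1/2})$. By independence and Lemma 3.2(b),

$$
E[Q(x,y)]=\frac1{DD'}\sum_{t,t'}E[\psi(P_t,P'_{t'})].
$$

For orthogonal projectors $P$ and $P'$, bi-linearity gives

$$
\psi(P,P')=\bar\phi-A\cdot(I_n-P)-B\cdot(I_m-P')+\psi(I_n-P,I_m-P').
$$

Both the left side and the last term are nonnegative. By Ky Fan's maximum principle and Lemma 3.2(b), $A\cdot(I_n-P_t)\leq\bar\phi L_{\nu_t}$, and similarly for $B$. Hence

$$
E[Q(x,y)]\geq\frac{\bar\phi}{DD'}\sum_{t,t'}E\big[(1-L_{\nu_t}-L'_{\nu'_{t'}})_+\big].\tag{8}
$$

For (a), take $T=T'=1$ and $\rho=\rho'=0$. Then $D=D'=1$, $\nu_1=p$ and $\nu_1'=q$.

For (b), take $T=1$ and $\rho^2=2\ln(2p/r)$. Then $D=(1+\rho)^2$ and $E[\nu_1]\leq r$. Since $L_\nu\leq L_r+\lambda_r(\nu-r)$ for every integer $\nu\geq0$, we have $E[L_{\nu_1}]\leq L_r$. Treat $y$ likewise and apply (8).

For (c), use (7) and independence to rewrite (8) as

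$$
E[Q(x,y)]\geq\bar\phi\sum_{i,j}\pi_{ij}\,a_ia'_j,\qquad a_i:=\frac1D\sum_{t=1}^T\mathrm{Prob}[\nu_t<i].
$$

Take $T=\lceil2\ln(4p)\rceil$ and $\rho=\sqrt T$, so that $D\leq4T$. If $i>p$, then $a_i=T/D\geq1/4$.

If $i\leq p$, put $\kappa=2\ln(4p/i)\in[1,T]$. For $t\leq T/\kappa$, Lemma 3.2(c) gives $E[\nu_t]\leq i/2$, so $\mathrm{Prob}[\nu_t<i]\geq1/2$. There are $\lfloor T/\kappa\rfloor\geq T/(2\kappa)$ such values of $t$. Thus $a_i\geq1/(32\ln(4p/i))$.

Since $4z\leq(e+z)^2$, we obtain $a_i\geq1/(64\,\ell_p(i))$ for all $i$. The same choice for $y$ proves (c). □

*Theorem 3.2*
Let $p,q\geq1$, and let $\lambda,\mu$ be any sequences as above. For suitable $n$ and $m$, there is an instance of (4) with $Q\geq0$ such that

(a) $(I_n,I_m)$ is optimal for (5), has value $1$, and is majorized by $(\lambda,\mu)$;

(b) the optimal value of (4) is at most $324\,\Gamma(\lambda,\mu)$.

*Proof*
Choose $n>p$ so that $\lambda$ is supported in $\{1,\dots,n\}$. We divide this set into consecutive blocks, starting at $i=1$. As long as $d=\lfloor\frac14\ln(p/i)\rfloor\geq1$, form the *short* block $\{i,\dots,i+d-1\}$ and move on to $i+d$. The remaining indices form the last block. Write $G(i)$ for the block containing $i$.

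For each block $G$, impose $\|x_G\|^2/|G|\leq1$. For each short block of size $d$, also impose $(a^\top x_G)^2\leq1$ for all $a$ in a $\frac12$-net of the unit sphere of $\Re^d$ with at most $5^d$ points. All constraint matrices have trace $1$.

A short block starting at $i$ has $i\leq pe^{-4}$, and it uses at most $2\cdot5^d\leq2\sqrt{p/i}$ constraints. So the short blocks use at most $4e^{-2}p<0.55p$ constraints in total. They occur only if $p\geq e^4$. Including the last block, there are therefore at most $p$ constraints, and repeating one gives exactly $p$.

We claim that every feasible $x$ satisfies

$$
\frac{\|x_{G(i)}\|^2}{|G(i)|}\leq\frac{18}{\ell_p(i)},\qquad i=1,\dots,n.\tag{9}
$$

In a short block of size $d$, the net constraints give $\|x_G\|^2\leq(8/7)^2<2$, while $\ell_p(i)\leq4(d+1)+1\leq9d$ throughout the block. In the last block, $p/i<e^4$ and hence $\ell_p(i)\leq5$. This proves (9).

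Construct blocks $G'(j)$ and constraints for $y$ in the same way, and let

$$
Q(x,y)=\sum_{i,j}\pi_{ij}\,\frac{\|x_{G(i)}\|^2}{|G(i)|}\,\frac{\|y_{G'(j)}\|^2}{|G'(j)|}.
$$

The block norm constraints bound the value of (5) by $\sum\pi_{ij}=1$, and $(I_n,I_m)$ attains this value. Its marginal matrices are diagonal. Their entries are the block averages of $\lambda$ and $\mu$, which are majorized by $\lambda$ and $\mu$. This proves (a), and (b) follows from (9) and its analogue for $y$. □

*Corollary 3.1*
Suppose that $Q\geq0$ and that $(\bar X,\bar Y)$ is feasible for (5) with $\bar\phi>0$. If $A\preceq(\bar\phi/r)I_n$ and $B\preceq(\bar\phi/s)I_m$ for positive integers $r$ and $s$, then (4) has a feasible pair with

$$
Q(x,y)\geq\max\Big\{1-\frac pr-\frac qs,\ \frac{c}{\ell_p(r)\,\ell_q(s)}\Big\}\,\bar\phi .
$$

The order of the second term cannot be improved.

*Proof*
Take $\lambda$ and $\mu$ uniform on $r$ and $s$ indices, so that $L_p\leq p/r$ and $L'_q\leq q/s$. By (7), the pairs with $i>r/4$ and $j>s/4$ have $\pi$-mass at least $1/2$. For these pairs, $\ell_p(i)\leq3\ell_p(r)$ and $\ell_q(j)\leq3\ell_q(s)$. Hence $\frac1{18}\leq\Gamma\,\ell_p(r)\ell_q(s)\leq1$. Now apply Theorems 3.1 and 3.2. □

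*Remark 3.1*
In general, the worst ratio does not factor into one term for each block of variables. Let $p=q$, and let $\lambda=\mu$ have first entry $\alpha$, with the remaining mass spread evenly over $p^2$ entries. Fix $\alpha\in(0,1]$ and let $p\to\infty$. By (7), $\Gamma$ has order $1$ if $\alpha<\frac12$, order $1/\ln p$ if $\frac12\leq\alpha<1$, and order $1/\ln^2p$ if $\alpha=1$.

## 4. FEASIBILITY OF (1)

The constraints on $x$ and $y$ are separate, so it is enough to consider $x$. By scaling,

$$
R(n,p)=\inf_{M^k\succeq0,\ \mathrm{Tr}\,M^k\leq1}\ \sup\{\|x\|^2\mid x^\top M^kx\leq1,\ k\in\mathscr P\}.\tag{10}
$$

This quantity is nonincreasing in $p$. It lies in $[1,n]$, since every unit vector is admissible in (10) and one may take $M^k=I_n/n$. For $p\leq2$ it equals $n$, because an SDP with two constraints and a bounded feasible set has an optimal solution of rank at most one [16].

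We need a simple form of the random covering estimate of Rogers [17].

*Lemma 4.1*
Let $b\geq2$ and $0<t<1$. There is a set of at most $3b^3(1-t^2)^{-b/2}$ unit vectors $a\in\Re^b$ such that $\max_aa^\top x\geq(t-1/b)\|x\|$ for all $x\in\Re^b$.

*Proof*
Let $\kappa_b$ be the volume of the unit ball of $\Re^b$. The cap $\{a\mid a_1\geq t\}$ of the unit sphere has area at least $\kappa_{b-1}(1-t^2)^{(b-1)/2}$. The sphere has area $b\kappa_b\leq2b\kappa_{b-1}$. So the cap has probability at least $\eta=(1-t^2)^{b/2}/(2b)$.

Take a $(1/b)$-net of the sphere with at most $(3b)^b\leq e^{b^2}$ points, and choose $N=\lfloor b^2/\eta\rfloor+1$ independent uniform unit vectors. Since $e^{b^2}e^{-N\eta}<1$, with positive probability every net point has inner product at least $t$ with one of them. Such a choice has the required property. □

*Theorem 4.1*
Let $n\geq2$ and $p\geq3$.

(a) $n-p\leq R(n,p)\leq n-\frac23\min\{\lfloor p/3\rfloor,\lfloor n/2\rfloor\}$.

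(b) For $0<r\leq\min\{n,2p\}$,
$$
R(n,p)\geq\frac{n-r}{\big(1+\sqrt{2\ln(2p/r)}\big)^2}.
$$

(c) If $p/n\to\infty$ and $\ln(p/n)=o(n)$, then $R(n,p)=(1+o(1))\,n/(2\ln(p/n))$.

(d) Relation (3) holds.

The lower bounds in (a) and (b) hold for all $p\geq1$ and are constructive. If all $\mathrm{Tr}\,M^k$ are at most one of these bounds, then a unit vector with all $x^\top M^kx\leq1$ can be computed deterministically in polynomial time.

*Proof*
Apply the deterministic part of Lemma 3.2 to matrices of trace at most $1$. With $\rho=0$ it gives $\|x\|_k^2\leq1$ and $\|x\|^2\geq n-p$. With $\rho^2=2\ln(2p/r)$ it gives $\|x\|_k^2\leq(1+\rho)^2$ and $\|x\|^2\geq n-r$. By (10) and scaling, this proves the two lower bounds and the algorithmic statement.

For the upper bound in (a), divide the coordinates into $\min\{\lfloor p/3\rfloor,\lfloor n/2\rfloor\}$ blocks of size at least $2$. Use the three matrices of Section 2 on each block $G$. By (6), every admissible $x$ has $\|x_G\|^2\leq|G|-2/3$. Summing over the blocks proves (a).

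For (c), put $\omega=\ln(p/n)$. The lower bound follows from (b) with $r=n/\omega$. For the upper bound, we show that for each $0<\varepsilon\leq1/10$ there is an $\omega_\varepsilon$ such that

$$
R(n,p)\leq\frac{n}{2(1-5\varepsilon)\,\omega}\qquad\text{whenever }\ \omega_\varepsilon\leq\omega\leq\varepsilon n.\tag{11}
$$

Put $b_0=\lceil\omega/\varepsilon\rceil\leq n$, and divide the coordinates into blocks with sizes in $[b_0,2b_0)$. For a block $G$ of size $b$, apply Lemma 4.1 with $t^2=2(1-3\varepsilon)\omega/b\leq2\varepsilon$. Impose $(a^\top x_G)^2\leq1$ for each of the resulting vectors $a$. We have

$$
(1-t^2)^{-b/2}\leq\exp\Big(\frac{bt^2}{2(1-2\varepsilon)}\Big)\leq e^{(1-\varepsilon)\omega}.
$$

So each block uses at most $24b_0^3e^{(1-\varepsilon)\omega}$ constraints, which is at most $e^\omega=p/n$ for large $\omega$. There are therefore at most $p$ constraints in all, each of trace $1$.

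For large $\omega$ we also have $t-1/b\geq(1-\varepsilon)t$. Every admissible $x$ then satisfies

$$
\|x_G\|^2\leq\frac1{(1-\varepsilon)^2t^2}\leq\frac{b}{2(1-5\varepsilon)\,\omega}.
$$

Summing over the blocks proves (11), and hence (c).

For (d), write $R=R(n,p)$ and $f=\min\{n,\ln(1+p/n)\}$. We first bound $n/R-1$ from above. It is at most $n$ because $R\geq1$. If $p\leq n/2$, it is at most $2p/n$ by (a). If $p>n/2$, it is at most $2(1+\sqrt{2\ln(4p/n)})^2$ by (b) with $r=n/2$. Together these give $n/R-1\leq Cf$.

In the other direction, (a) gives

$$
\frac nR-1\geq\frac{n-R}{n}\geq\frac2{15}\min\Big\{\frac pn,1\Big\}.
$$

This is at least $cf$ whenever $f$ is below any fixed constant. Otherwise both $n$ and $p/n$ are large. In that case apply (11) with $\varepsilon=1/10$ and with $p$ replaced by $\min\{p,\lfloor ne^{n/10}\rfloor\}$. By monotonicity in $p$, we get $n/R\geq\min\{\ln(p/n),\,n/10-1\}$. Again $n/R-1\geq cf$. □

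## 5. APPROXIMATION SOLUTION OF (1)

A point that satisfies the inequality constraints with a margin is enough to approximate (1).

*Assumption 2*
We are given $\delta\in(0,1)$ and unit vectors $u,v$ with $u^\top M^ku\leq(1-\delta)^2$ for all $k\in\mathscr P$ and $v^\top N^lv\leq(1-\delta)^2$ for all $l\in\mathscr Q$.

Theorem 4.1 computes such vectors whenever the traces are at most $(1-\delta)^2$ times one of its lower bounds. For example, both assumptions hold, with $(1-\delta)^2=2/3$, if

$$p\leq n/4,\qquad q\leq m/4,\qquad \mathrm{Tr}\,M^k\leq n/2,\qquad \mathrm{Tr}\,N^l\leq m/2.$$

Let $v_{\min},v_{\max}$ be the extreme values of $Q$ on the feasible set of (1), and let $\phi_{\min},\phi_{\max}$ be those of $\phi$ on the feasible set of (2). We use relative approximation, as in [18, 19]. Note that $\phi_{\max}-\phi_{\min}\geq v_{\max}-v_{\min}$.

*Theorem 5.1*
Under Assumptions 1 and 2, a randomized polynomial time algorithm returns a feasible pair $(x,y)$ of (1) such that, with probability at least $1/2$,

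$$
v_{\max}-Q(x,y)\geq\frac{c\,\delta^4}{\min\{n\ln(2q),\,m\ln(2p)\}}\,(\phi_{\max}-\phi_{\min}).
$$

*Proof*
By symmetry, it suffices to obtain the denominator $n\ln(2q)$. We may assume that $\Delta:=(\phi_{\max}-\phi_{\min})/2>0$.

Put $Q_0(x,y)=Q(x,y)-Q(u,v)\|x\|^2\|y\|^2$, and let $\phi_0$ be its bi-linear form. Some feasible pair $(X^*,Y^*)$ of (2) has $|\phi_0(X^*,Y^*)|\geq\Delta$. Define the symmetric matrix $W$ by $W\cdot X=\phi_0(X,Y^*)$. Since $X^*\succeq0$ and $\mathrm{Tr}\,X^*=1$, the matrix $W$ has a unit eigenvector $f$ with eigenvalue $\theta$, where $|\theta|\geq\Delta$. These objects are used only in the analysis.

Set $M^0=I_n$ and $N^0=I_m$. One trial of the algorithm has three steps.

*Step 1.* Let $\tau^2=\ln(p+2)$. Draw a standard Gaussian vector $g\in\Re^n$ and put $z=g/(5\tau\sqrt n)$. We claim that, with probability at least $1/(20(p+2)^2)$,

$$
\|z\|_k\leq1\quad(0\leq k\leq p),\qquad|z^\top Wz|\geq\frac{\Delta}{25n}.\tag{12}
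$$

Write $g=\xi f+g'$ with $g'\perp f$. Since $\mathrm{Tr}\,M^k\leq n$, Gaussian concentration gives

$$\mathrm{Prob}\big[\|g'\|_k>(1+2\tau)\sqrt n\big]\leq e^{-2\tau^2}.$$

So with probability at least $1/2$, none of these $p+1$ events occurs. Fix such a $g'$. Then $g^\top Wg=\theta(\xi^2+\zeta)$, where $\zeta$ depends only on $g'$.

Consider the event $\xi\in[\sqrt3\tau,2\tau]$ if $\zeta\geq-2\tau^2$, and the event $\xi\in[0,\tau]$ otherwise. Either event has probability at least $e^{-2\tau^2}/10$. On it we have $|\xi^2+\zeta|\geq\tau^2$ and $\|g\|_k\leq(1+4\tau)\sqrt n\leq5\tau\sqrt n$. This proves the claim.

*Step 2.* Define the symmetric matrix $S$ by $y^\top Sy=Q_0(z,y)$. By solving two SDPs, find $Y$ maximizing $|S\cdot Y|$ subject to $Y\succeq0$ and $N^l\cdot Y\leq1$ for $0\leq l\leq q$. Then $|S\cdot Y|\geq|S\cdot Y^*|=|z^\top Wz|$.

Round $Y$ as in [2]. Let $w^1,\dots,w^m$ be an orthonormal eigenbasis of $Y^{1/2}SY^{1/2}$, let $\rho^2=2\ln(4q+4)$, and put $z'=\rho^{-1}Y^{1/2}\sum_j\pm w^j$ with independent fair signs. Then $Q_0(z,z')=S\cdot Y/\rho^2$.

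The supermartingale argument of Lemma 3.2(c) shows that each inequality $z'^\top N^lz'\leq1$ fails with probability at most $2e^{-\rho^2/2}$. So all $q+1$ of them hold with probability at least $1/2$. Discard the trial if one of them fails, or if some $\|z\|_k>1$.

*Step 3.* Put $h=\delta/2$. For $s,t\in\{-h,0,h\}$, form

$$
x_s=\frac{u+sz}{\|u+sz\|},\qquad y_t=\frac{v+tz'}{\|v+tz'\|}.
$$

We have $\|u+sz\|_k\leq1-h\leq\|u+sz\|\leq3/2$ for $k\in\mathscr P$, and similarly for $v+tz'$. So all nine pairs are feasible for (1).

The polynomial $F(s,t)=Q_0(u+sz,v+tz')$ has degree at most two in each variable, and its coefficient of $s^2t^2$ is $Q_0(z,z')$. Taking second differences in both variables expresses $4h^4Q_0(z,z')$ as a combination of the nine values of $F$, with coefficients of total absolute value $16$. Hence one of the nine pairs satisfies

$$
|Q(x_s,y_t)-Q(u,v)|\geq\Big(\frac23\Big)^4\frac{h^4}{4}\,|Q_0(z,z')|=\frac{\delta^4}{324}\,|Q_0(z,z')|.
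$$

The pair $(u,v)$ is itself among the nine. The smallest of the nine objective values is therefore below $v_{\max}$ by at least this amount.

It follows that, with probability at least $1/(40(p+2)^2)$, one trial produces a feasible pair with

$$
v_{\max}-Q(x,y)\geq\frac{\delta^4\,(\phi_{\max}-\phi_{\min})}{32400\,n\ln(4q+4)}.
$$

Run $40(p+2)^2$ independent trials and return the best pair found, or $(u,v)$ if all trials are discarded. The success probability is at least $1-1/e$. □

*Remark 5.1*
(a) Without the ellipsoid constraints, So [19] obtains a relative ratio of order $\ln n/n$ for $n\leq m$. We do not know whether the ratio in Theorem 5.1 is best possible.

(b) Theorem 3.1 rounds a given feasible pair of (5). It does not solve the bi-linear relaxation, which is NP-hard in general [1, 18].

(c) By Theorem 4.1(a), for $3\leq p\leq n$ the quantity $(n-R(n,p))/p$ lies between $\frac29-O(1/p)$ and $1$. Its exact asymptotic behaviour remains open.
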